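\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\RMMS}{\mathrm{RMMS}}

\begin{document}

\title{The Residual Maximin Share and Partial EFX, with Nash Welfare for Subadditive Agents and $\frac16$-MMS for Submodular Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feige proved that for indivisible goods and monotone valuations, some partial EFX allocation, and some full EFL allocation, gives every agent her residual maximin share (RMMS). We keep these conclusions and add further ones. For subadditive valuations, the allocations can be chosen to have at least $\frac13$ of the optimal Nash social welfare. The factor tends to $\frac12$, which is best possible, when items are small relative to the optimal bundles. In general no factor above $0.4903$ is possible for subadditive valuations, although $\frac12$ is achievable without RMMS. For submodular valuations, where the RMMS may be only a $\frac1n$ fraction of the maximin share (MMS), the allocations can instead be chosen to be $\frac16$-MMS. This improves the ratio $0.142$ that Feige and Fine obtained together with EFL alone. For submodular valuations, one allocation can have both guarantees, each with factor $\frac1{12}$. Our results concern existence, and we give no efficient algorithms.
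\end{abstract}

\section{Introduction}

A set $\items$ of indivisible goods is to be divided among agents $a_1,\ldots,a_n$. Agent $a_i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. A partial allocation $\mathcal A=(A_1,\ldots,A_n)$ gives the agents disjoint bundles, and it is full if the bundles cover $\items$. Its Nash social welfare is $\NSW(\mathcal A)=(\prod_i v_i(A_i))^{1/n}$. Other standard notions (EFX, EFL, MMS, and the classes of valuations) are recalled in Section~\ref{sec:preliminary}.

\begin{definition}[\cite{Fei25}]
\label{def:RMMS}
A value $t$ is {\em residual self-feasible} for $v_i$ if, whenever $0\le k<n$ bundles of value less than $t$ each are deleted from $\items$, the rest can be partitioned into $n-k$ bundles of value at least $t$ each. The {\em residual maximin share} $\RMMS_i$ is the largest such $t$. A partial allocation is RMMS if $v_i(A_i)\ge \RMMS_i$ for all $i$.
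\end{definition}

The main result of~\cite{Fei25} (see also~\cite{AFMMR26}) is that for all monotone valuations there is a partial allocation that is RMMS and EFX, and a full allocation that is RMMS and EFL. This result has two limitations. First, it promises no welfare. If each of $n\ge2$ agents values a single item, a different one for each agent, then even the empty allocation is RMMS and EFX. Second, as noted in~\cite{Fei25}, the RMMS of a submodular valuation can be as low as $\frac1n$-MMS.

We address both limitations without giving up RMMS, EFX or EFL. Our first theorem strengthens the result of~\cite{Fei25} for all monotone valuations, by tying the fair allocation to an arbitrary reference allocation. Call a set $S$ {\em unenvied} in $\mathcal A$ if $v_i(S)\le v_i(A_i)$ for every $i$.

\begin{theorem}
\label{thm:cover}
Let the valuations be monotone, and let $\mathcal O=(O_1,\ldots,O_n)$ be any full allocation. There is a partial EFX allocation $\mathcal A$, and also a full EFL allocation $\mathcal A$, with the following properties.
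\begin{enumerate}
\item $\mathcal A$ is RMMS.
\item $v_i(A_i)\ge v_i(e)$ for every $i$ and every item $e\in O_i$.
\item There are integers $k_1,\ldots,k_n\ge0$ with $\sum_i k_i\le n$, such that each $O_i$ is a union of $k_i$ single items and $k_i+1$ (possibly empty) unenvied sets.
\end{enumerate}
\end{theorem}

(The proofs are collected in Section~\ref{sec:proofs}.)

For subadditive valuations this yields a welfare guarantee. Say that $\mathcal O$ has {\em $\epsilon$-small items} if $v_i(e)\le\epsilon\, v_i(O_i)$ for every $i$ and every $e\in O_i$.

\begin{theorem}
\label{thm:NSW}
Let the valuations be subadditive, and let $\mathcal O$ be any full allocation, for example one of optimal Nash social welfare. There is a partial EFX allocation, and also a full EFL allocation, that is RMMS and has Nash social welfare at least $\frac13\NSW(\mathcal O)$. If $\mathcal O$ has $\epsilon$-small items, this welfare is also at least $\frac{1}{2+4\epsilon}\NSW(\mathcal O)$.
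\end{theorem}

Without RMMS, the factor $\frac12$ is achievable with partial EFX for subadditive valuations~\cite{BS24}. The next proposition shows that RMMS cannot be added to that result at no cost. It also shows that Theorem~\ref{thm:NSW} is tight in the limit of small items.

\begin{proposition}
\label{pro:limits}
The following hold for agents with identical subadditive valuations, even with no requirement on envy.
\begin{enumerate}
\item For every $\rho>72^{-1/6}=0.49028\ldots$ there is an instance with a full allocation $\mathcal O$ such that every partial RMMS allocation $\mathcal A$ has $\NSW(\mathcal A)<\rho\,\NSW(\mathcal O)$.
\item For every $\rho>\frac12$ and $\epsilon>0$ there is such an instance in which $\mathcal O$ has $\epsilon$-small items.
\end{enumerate}
\end{proposition}

We turn to the second limitation. Feige and Fine~\cite{FF26} proved that submodular valuations admit full allocations that are EFL and $0.142$-MMS. We improve the ratio, and obtain RMMS and partial EFX as well.

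\begin{theorem}
\label{thm:MMS}
Let the valuations be monotone. There is a partial EFX allocation, and also a full EFL allocation, that is RMMS and gives every agent whose valuation is submodular at least $\frac16$ of her MMS.
\end{theorem}

Theorems~\ref{thm:NSW} and~\ref{thm:MMS} may produce different allocations. With smaller constants, one allocation serves both purposes.

\begin{theorem}
\label{thm:both}
Let all valuations be submodular. There is a partial EFX allocation, and also a full EFL allocation, that is RMMS, is $\frac1{12}$-MMS, and has at least $\frac1{12}$ of the optimal Nash social welfare.
\end{theorem}

Finally, the share can be raised for general monotone valuations too. Let $R$ contain each item independently with probability $\frac1{3n}$. The {\em thinned median} of $a_i$ is the largest $t$ with $\Pr[v_i(R)\ge t]\ge\frac12$. This is a thinned quantile share in the sense of~\cite{JMR26}.

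\begin{proposition}
\label{pro:median}
Let the valuations be monotone. There is a partial EFX allocation, and also a full EFL allocation, in which every agent gets at least the larger of her RMMS and her thinned median.
\end{proposition}

The gain can be a factor of $\Omega(n)$. In an example of~\cite{Fei25} there are $n$ groups of $n$ items, and a set is worth the number of groups that it meets. The RMMS is then at most~1. The set $R$ meets each group independently with probability above $\frac14$, so the thinned median is at least $\lfloor n/4\rfloor$.

\section{Preliminaries}
\label{sec:preliminary}

We write $v(e)$ for $v(\{e\})$ and $S-e$ for $S\setminus\{e\}$. All valuations are monotone and vanish on the empty set. A valuation $v$ is {\em subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is {\em submodular} if, for every item $e$, the marginal value $v(S\cup\{e\})-v(S)$ is nonincreasing in $S$. Submodular valuations are subadditive.

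The {\em maximin share} $\MMS_i$ is the largest $t$ for which $\items$ can be partitioned into $n$ bundles, each worth at least $t$ to $a_i$. A partial allocation is $\rho$-MMS if $v_i(A_i)\ge\rho\,\MMS_i$ for all $i$.

A partial allocation is {\em EFX} if $v_i(A_i)\ge v_i(A_j-e)$ for all $i,j$ and all $e\in A_j$. It is {\em EFL} if for all $i,j$ with $|A_j|\ge2$, some $e\in A_j$ satisfies $v_i(A_i)\ge\max\{v_i(e),v_i(A_j-e)\}$. EFX implies EFL.

Besides Hall's theorem, we use two known results.

\begin{lemma}[\cite{Fei25}]
\label{lem:complete}
For monotone valuations and every partial EFL allocation, there is a full EFL allocation in which no agent has a lower value.
\end{lemma}

Apart from EFX, every property promised in the introduction is preserved when the agents' values increase. By Lemma~\ref{lem:complete}, it therefore suffices to construct the partial EFX allocations.

The second result expresses the negative association of balls in bins.

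\begin{lemma}[\cite{DR98}]
\label{lem:NA}
Place each item, independently of the other items, into at most one of the sets $B_1,\ldots,B_N$. If $f$ is a nonnegative set function that is nonincreasing under inclusion, then $\E[\prod_j f(B_j)]\le\prod_j\E[f(B_j)]$.
\end{lemma}

\subsection{Additional related work}
\label{sec:related}

Our basic step (Lemma~\ref{lem:step}) is a round of the lone divider algorithm of Akrami and Rathi~\cite{AR25}, in the form presented in~\cite{Fei25}. That algorithm combines envy-free matchings~\cite{AS22} with the minimal envied subsets of~\cite{CKMS21}. The point that we exploit is that the bundles offered in a round need not come from one divider. We take them from a fixed partition for as long as possible, and call on the dividers only afterwards.

Caragiannis, Gravin and Huang~\cite{CGH19} combined partial EFX with half of the optimal Nash social welfare for additive valuations, and showed that this factor is asymptotically tight. Barman and Suzuki~\cite{BS24} extended the guarantee to subadditive valuations. From these works we take the idea of keeping every allocated bundle inside one bundle of an optimal allocation. The counting in Theorem~\ref{thm:NSW} is in the spirit of~\cite{BS24}.

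The proof of Theorem~\ref{thm:MMS} borrows three ideas from~\cite{FF26}: spreading the items at random, tracking the sum of an agent's values over all bundles, and discounting her large items before taking a union bound. The allocation procedure and the tail bound are different. The approach of~\cite{FF26} has advantages that ours lacks. It gives a polynomial time algorithm, and its ratio approaches $0.2219$ when there are many agents and few large items. With no requirement on envy, $\frac{10}{27}$-MMS allocations exist for submodular valuations~\cite{BF23}.

Jain, Mizgerd and Ravichandran~\cite{JMR26} proved that thinned quantile shares, with parameters other than ours, are feasible for monotone valuations. The point of Proposition~\ref{pro:median} is the compatibility with RMMS and with the envy conditions.

\section{Proofs}
\label{sec:proofs}

\subsection{The allocation procedure}

Fix a {\em target} $t_i\ge\RMMS_i$ for every agent. In a {\em state}, each agent is {\em wealthy} or {\em poor} (the terms are from~\cite{Fei25}). Wealthy agents $a_i$ hold disjoint, possibly empty, bundles $X_i$. Poor agents hold nothing. We require the following.
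\begin{enumerate}
\item[(S1)] If $a_i$ is wealthy then $v_i(X_i)\ge t_i$. If $a_i$ is poor then $t_i>0$.
\item[(S2)] If $a_i,a_j$ are wealthy and $S\subsetneq X_j$, then $v_i(S)\le v_i(X_i)$.
\item[(S3)] If $a_i$ is poor, $a_j$ is wealthy and $|X_j|\ge2$, then $v_i(X_j)<t_i$.
\end{enumerate}
In the {\em empty state}, the agents with target~0 are wealthy and hold empty bundles, and all others are poor.

A set is {\em free} if none of its items is held. A poor agent $a_i$ {\em desires} $S$ if $v_i(S)\ge t_i$, and a wealthy agent $a_i$ desires $S$ if $v_i(S)>v_i(X_i)$. A set is {\em desired} if some agent desires it. By (S1)--(S3), the empty set is not desired, and neither is any proper subset of a held bundle.

An {\em improvement} is a move to another state in which every wealthy agent stays wealthy and loses no value, and some agent becomes wealthy or strictly gains. No state can recur, so every sequence of improvements is finite. Suppose that such a sequence ends with all agents wealthy. The held bundles then form a partial EFX allocation that meets all targets. Moreover, a set that was not desired in some state along the way is unenvied in this allocation.

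If a poor agent desires a free single item, she may take it and become wealthy. We call this a {\em single item step}. It is an improvement: (S2) holds for her because (S3) held before the step, and the new bundle has size one, so it violates neither (S2) nor (S3). The next lemma gives the other kind of improvement that we use.

\begin{lemma}
\label{lem:step}
Consider a state with $h$ poor agents, in which there are $\max\{h,1\}$ disjoint free desired sets. Then there is an improvement in which every newly assigned bundle is contained in one of these sets.
\end{lemma}

\begin{proof}
Replace each of the sets by an inclusion-minimal desired subset.

Suppose that one of the resulting sets, $Z$, is desired by no poor agent. Then some wealthy agent desires it. She releases her bundle and takes $Z$. Condition (S2) holds by the minimality of $Z$, and (S3) holds because no poor agent desires $Z$.

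Otherwise $h\ge1$, and each of the $h$ sets is desired by a poor agent. For a subfamily $\TT$, let $\Gamma(\TT)$ be the set of poor agents who desire some member of $\TT$. Choose a minimal nonempty $\TT$ with $|\Gamma(\TT)|\le|\TT|$. It exists because the whole family qualifies. If $|\TT|=1$ then $|\Gamma(\TT)|=1$. If $|\TT|>1$, then deleting one member and using minimality gives $|\Gamma(\TT)|\ge|\TT|$. So $|\Gamma(\TT)|=|\TT|$, and every subfamily of $\TT$ satisfies Hall's condition. Match the agents of $\Gamma(\TT)$ to members of $\TT$ that they desire, and make them wealthy.

No agent who remains poor desires a member of $\TT$, so (S3) holds. Condition (S2) holds towards the new bundles by their minimality. It holds for the newly wealthy agents towards the old bundles because (S3) held before the step.
\end{proof}

A state {\em respects} a partition of $\items$ if every held bundle is contained in one part. Parts may be empty, and their number is arbitrary.

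\begin{lemma}
\label{lem:partition}
Suppose that a state respects a partition $B_1,\ldots,B_N$ of $\items$. A sequence of improvements leads to a state that still respects the partition, in which no poor agent desires a free single item, and for which there is a family $\ZZ$ with the following properties.
\begin{enumerate}
\item The members of $\ZZ$ are disjoint nonempty sets, each contained in one part. They include all nonempty held bundles.
\item $|\ZZ|\le n$, and $|\ZZ|\le n-1$ if some agent is poor.
\item No proper subset of a member of $\ZZ$ is desired.
\item None of the remainders $B_j\setminus\bigcup\ZZ$ is desired.
\end{enumerate}
\end{lemma}

\begin{proof}
Perform single item steps, and apply Lemma~\ref{lem:step} to sets that each lie in one part, until neither is possible. These steps keep the partition respected. Let $h$ be the final number of poor agents.

Take a maximal family of disjoint, free, inclusion-minimal desired sets, each lying in one part. It has at most $\max\{h,1\}-1$ members, since otherwise we could continue. Let $\ZZ$ consist of these sets and the at most $n-h$ nonempty held bundles. Properties 1--3 follow. A remainder is free, so if it were desired, a minimal desired subset of it would extend the family. This gives property~4.
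\end{proof}

The last lemma shows that RMMS can still be provided after all of this. Its steps need not respect any partition.

\begin{lemma}
\label{lem:finish}
Consider a state in which every poor agent $a_i$ has $t_i=\RMMS_i$. A sequence of improvements leads to a state in which all agents are wealthy.
\end{lemma}

\begin{proof}
Suppose that $h\ge1$ agents are poor, and let $a_i$ be one of them. Let $k\le n-h$ be the number of held bundles, including empty ones, that are worth less than $t_i$ to her. By (S3), the other $n-h-k$ held bundles are single items. Delete the $k$ bundles. By Definition~\ref{def:RMMS}, the rest can be partitioned into $n-k$ sets that $a_i$ desires. At most $n-h-k$ of them contain a held item, so at least $h$ are free. Apply Lemma~\ref{lem:step} and repeat.
\end{proof}

\subsection{RMMS and a reference allocation: proof of Theorem~\ref{thm:cover}}

Given $\mathcal O$ and the targets, let $b_i=\max_{e\in O_i}v_i(e)$, with $b_i=0$ if $O_i$ is empty. We define the {\em initial state of $\mathcal O$}. If $b_i\ge t_i$, then $a_i$ is wealthy and holds a best item of $O_i$ (or the empty bundle, if $O_i$ is empty). Otherwise she is poor. All held bundles have size at most one, so this is a state. If improvements lead from it to an allocation $\mathcal A$ in which all agents are wealthy, then
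\begin{equation}
\label{eq:best}
v_i(A_i)\ge b_i\quad\text{for every } i,
\end{equation}
because either $a_i$ started with value $b_i$, or her target exceeds $b_i$.

\medskip

\begin{proof}
Set $t_i=\RMMS_i$. Start from the initial state of $\mathcal O$ and apply Lemma~\ref{lem:partition} to the partition $O_1,\ldots,O_n$, obtaining a family $\ZZ$. Then apply Lemma~\ref{lem:finish}. The resulting partial allocation $\mathcal A$ is EFX and RMMS, and property~2 is~\eqref{eq:best}.

Let $k_i$ be the number of members of $\ZZ$ inside $O_i$, so that $\sum_i k_i\le n$. Split each such member $Z$ into one item $e$ and the set $Z-e$. The $k_i$ sets $Z-e$ and the remainder $O_i\setminus\bigcup\ZZ$ were not desired in the state produced by Lemma~\ref{lem:partition}. Hence they are unenvied in $\mathcal A$.
\end{proof}

\subsection{RMMS and Nash welfare: proof of Theorem~\ref{thm:NSW}}

\begin{proof}
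Take $\mathcal A$ and $k_1,\ldots,k_n$ from Theorem~\ref{thm:cover}, and write $x_i=v_i(A_i)$. Properties 2 and~3 and subadditivity give
\begin{equation}
\label{eq:three}
v_i(O_i)\le(2k_i+1)x_i .
\end{equation}
The numbers $2k_i+1$ have arithmetic mean at most~3, and hence geometric mean at most~3. So $\NSW(\mathcal O)\le3\,\NSW(\mathcal A)$.

If $\mathcal O$ has $\epsilon$-small items, then property~3 followed by~\eqref{eq:three} gives
\begin{align*}
v_i(O_i)&\le(k_i+1)x_i+k_i\epsilon\, v_i(O_i)\\
&\le\bigl(k_i+1+\epsilon k_i(2k_i+1)\bigr)x_i\le(k_i+1)(1+2\epsilon k_i)x_i .
\end{align*}
The geometric means of $k_i+1$ and of $1+2\epsilon k_i$ are at most $2$ and $1+2\epsilon$, respectively.
\end{proof}

\subsection{Limits on Nash welfare: proof of Proposition~\ref{pro:limits}}

\begin{proof}
{\em Part 1.} Let $n$ be a multiple of~6, and set $W=2n+1$. There are $n$ heavy items of weight $n+1$ and $n^2$ light items of weight~1. The total weight is $nW$. Let $c(S)$ be the least number of sets of weight at most $W$ that cover $S$. All agents have the valuation
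\[
v(S)=\begin{cases}1+\frac1n&\text{if $S$ has weight exactly $W$,}\\ c(S)&\text{otherwise.}\end{cases}
\]
The function $c$ is monotone and subadditive, and $v\ge c$. A proper superset of a set of weight $W$ has value at least~2, so $v$ is monotone. The values of any two nonempty sets sum to at least~2, so $v$ is subadditive. Also, $v(S)\ge1+\frac1n$ if and only if $S$ has weight at least $W$.

We claim that $1+\frac1n$ is residual self-feasible. Delete $k<n$ bundles of weight at most $2n$ each, leaving $B$ heavy and $D$ light items. A deleted bundle has either one heavy and fewer than $n$ light items, or no heavy and at most $2n$ light items. So $B+D/n\ge2(n-k)$, and $x=\lfloor D/n\rfloor$ satisfies $B+x\ge2(n-k)$. We need $n-k$ disjoint sets of weight at least $W$.
\begin{itemize}
\item If $x\ge B$, add $n$ light items to each heavy item, and group the other light items into sets of size $W$. These sets have weight exactly $W$, and less than $W$ weight is unused. The weight available is at least $(n-k)W$, so we get at least $n-k$ sets.
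\item If $x<B$, add $n$ light items to each of $x$ heavy items, and pair up the other heavy items. This gives $\lfloor(B+x)/2\rfloor\ge n-k$ sets.
\end{itemize}
This proves the claim. Thus in an RMMS allocation every bundle has weight at least $W$, and hence exactly $W$. Its Nash social welfare is $1+\frac1n$.

In $\mathcal O$, give three heavy items to each of $n/3$ agents, for a value of~3. Give $W+1$ light items to each of $n/2-1$ agents, for a value of~2. This leaves $n+2$ light items, which we divide into nonempty bundles for the other $n/6+1$ agents. Then $\NSW(\mathcal O)\ge3^{1/3}2^{1/2-1/n}$, which tends to $72^{1/6}$ as $n$ grows.

{\em Part 2.} Let $s$ be a positive integer and $k=ns$. There are $nk$ items. For a small $\delta>0$, all agents have the valuation $v(S)=g(|S|)+\delta|S|$, where
\[
g(x)=\min\{x/s,1\}+\min\{\max\{x-k,0\}/s,1\}.
\]
The function $g$ is nondecreasing, with slope at most $1/s$. If $x\le s$, then $g(x+y)\le g(y)+x/s=g(x)+g(y)$. If $x,y\ge s$, then $g(x)+g(y)\ge2\ge g(x+y)$. So $v$ is subadditive.

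The value of a set is strictly increasing in its size, so the value of $k$ items is residual self-feasible. Hence an RMMS allocation gives every agent exactly $k$ items, and its Nash social welfare is $1+\delta k$. In $\mathcal O$, give $k+s$ items to each of $n-1$ agents and $s$ items to the last one. Then $\NSW(\mathcal O)\ge2^{1-1/n}$, and $\mathcal O$ has $(\frac1s+\delta)$-small items. Choose $n$ and $s$ large, and then $\delta$ small.
\end{proof}

\subsection{RMMS and MMS: proof of Theorem~\ref{thm:MMS}}

We shall apply Lemma~\ref{lem:partition} to random partitions. We first bound the generating function of the value of a random set by an expression of binomial form.

\begin{lemma}
\label{lem:moment}
Let $u$ be a submodular valuation with $u(e)\le1$ for every item $e$. Suppose that there are disjoint sets $P_1,\ldots,P_r$, each of value at least $\kappa$. Let $R$ contain each item independently with probability $p$. Then for every $0<z\le1$,
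\[
\E\bigl[z^{u(R)}\bigr]\le\bigl(z+(1-z)(1-p)^r\bigr)^{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $R_j=R\cap(P_1\cup\cdots\cup P_j)$ and $U_j=u(R_j)$, so that $U_0=0$. Condition on $R_{j-1}$. Add all items of $P_j$ to $R_{j-1}$ in a fixed order, and let $\alpha_e\in[0,1]$ be the marginal value of $e$ when it is added. Then $\sum_{e\in P_j}\alpha_e\ge\kappa-U_{j-1}$. By submodularity, $U_j-U_{j-1}\ge\sum_{e\in R\cap P_j}\alpha_e$.

For $0<y\le1$ and $0\le\alpha\le1$, concavity of $x\mapsto x^\alpha$ gives $1-p+py^\alpha\le(1-p+py)^\alpha$. Therefore
\begin{equation}
\label{eq:onebundle}
\E\bigl[y^{U_j-U_{j-1}}\mid R_{j-1}\bigr]\le\prod_{e\in P_j}(1-p+py^{\alpha_e})\le(1-p+py)^{\kappa-U_{j-1}}.
\end{equation}

Set $w_j=z+(1-z)(1-p)^{r-j}$ for $j<r$, and $w_r=1$. Then $w_j\ge z$ and $w_{j-1}=(1-p)w_j+pz$. Let $F_j=z^{U_j}w_j^{\kappa-U_j}$. Applying~\eqref{eq:onebundle} with $y=z/w_j$ gives
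\[
\E[F_j\mid R_{j-1}]\le z^{U_{j-1}}w_j^{\kappa-U_{j-1}}\Bigl(1-p+\frac{pz}{w_j}\Bigr)^{\kappa-U_{j-1}}=F_{j-1}.
\]
Hence $\E[z^{u(R)}]\le\E[z^{U_r}]=\E[F_r]\le F_0=w_0^\kappa$.
\end{proof}

The second case of the next lemma is used only for Theorem~\ref{thm:both}.

\begin{lemma}
\label{lem:tail}
Let $u$, $r\ge1$ and $\kappa$ be as in Lemma~\ref{lem:moment}. Place each item independently into at most one of $B_1,\ldots,B_N$, choosing each set with probability $\theta/N$. Let $\pi$ be the probability that $\sum_j u(B_j)<N+2r-2$.
\begin{enumerate}
\item If $\kappa=6$, $\theta=1$ and $\frac34r\le N\le\frac32r$, then $\pi<\frac1r$.
\item If $\kappa=12$, $\theta=\frac12$ and $\frac12r\le N\le r$, then $\pi<\frac1{3r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=\frac58$, $\beta=N/r$ and $\phi(y)=-\ln\bigl(z+(1-z)\exp(-y)\bigr)$. We apply Markov's inequality to $z^{\sum_j u(B_j)}$, and then Lemmas~\ref{lem:NA} and~\ref{lem:moment}. Since $(1-\theta/N)^r\le\exp(-\theta/\beta)$, we get
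\[
\pi\le z^{-(N+2r-2)}\exp\bigl(-\kappa N\phi(\theta/\beta)\bigr)=z^2\exp\bigl(-rG(\beta)\bigr),
\]
where
\[
G(\beta)=\kappa\beta\,\phi(\theta/\beta)-(\beta+2)\ln\tfrac85 .
\]
The function $\phi$ is concave, and hence so is its perspective $\beta\phi(\theta/\beta)$. So $G$ is concave, and its minimum over an interval is attained at an endpoint.

In case~1, $G(\frac34)=0.1617\ldots$ and $G(\frac32)=0.1681\ldots$, so $G(\beta)\ge0.16$. In case~2, $G(\frac12)=0.448\ldots$ and $G(1)=0.505\ldots$, so $G(\beta)\ge0.44$. For $\gamma>0$ we have $r\exp(-\gamma r)\le\exp(-1)/\gamma$. Thus $r\pi<0.9$ in case~1, and $r\pi<0.33$ in case~2.
\end{proof}

Different agents will need different numbers of parts. We therefore use nested partitions, and process them from fine to coarse. We now prove Theorem~\ref{thm:MMS}.

\medskip

\begin{proof}
Set $t_i=\max\{\RMMS_i,\frac16\MMS_i\}$ if $v_i$ is submodular, and $t_i=\RMMS_i$ otherwise. From the empty state, perform single item steps for as long as possible. Let $H$ be the set of indices of the agents who are then poor and have $t_i>\RMMS_i$. By Lemma~\ref{lem:finish}, it suffices to make these agents wealthy.

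For $i\in H$, define
\[
L_i=\{e: v_i(e)\ge t_i\},\qquad r_i=n-|L_i|,\qquad u_i(S)=v_i(S\setminus L_i)/t_i .
\]
Consider any state in which $a_i$ is poor and desires no free single item. Every item of $L_i$ is then held, and by (S3) it forms a bundle by itself. In particular, at least $|L_i|$ agents are wealthy at present, so $r_i\ge|H|$. The valuation $u_i$ is submodular, and $u_i(e)\le1$ for every item. At least $r_i$ bundles of an MMS partition of $a_i$ avoid $L_i$, and each has $u_i$-value at least~6.

{\em Choosing the partitions.} Fix $d$ with $2^d\ge2n$, and give each item an independent uniformly random string of $d$ bits. For $N=2^d,2^{d-1},\ldots,1$, let $\mathcal B^N$ be the partition into $N$ parts according to the first $\log_2N$ bits. For $i\in H$, let $N_i$ be the power of two in $[\frac34r_i,\frac32r_i)$. By case~1 of Lemma~\ref{lem:tail}, the inequality
\begin{equation}
\label{eq:good}
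\sum_{B\in\mathcal B^{N_i}}u_i(B)\ge N_i+2r_i-2
\end{equation}
fails with probability less than $1/r_i\le1/|H|$. So we can fix strings for which~\eqref{eq:good} holds for all $i\in H$.

{\em Using the partitions.} Apply Lemma~\ref{lem:partition} to $\mathcal B^N$ for $N=2^d,2^{d-1},\ldots,1$, in this order. This is allowed: at first all held bundles have size at most one, and a state that respects a partition respects every coarser one.

Suppose that for some $i\in H$, agent $a_i$ is poor after the application to $\mathcal B^{N_i}$. Let $\ZZ$ be the family from that application, so $|\ZZ|\le n-1$. The items of $L_i$ are held as single items. They account for $|L_i|$ members of $\ZZ$, each of $u_i$-value~0, and there are at most $r_i-1$ other members. Each of those is a single item outside $L_i$, or is a union of two proper subsets, which $a_i$ does not desire. So its $u_i$-value is less than~2. Each of the $N_i$ remainders has $u_i$-value less than~1. By subadditivity,
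\[
\sum_{B\in\mathcal B^{N_i}}u_i(B)<N_i+2(r_i-1),
\]
contradicting~\eqref{eq:good}. Hence all agents of $H$ become wealthy.
\end{proof}

\subsection{Nash welfare and MMS together: proof of Theorem~\ref{thm:both}}

\begin{proof}
Let $\mathcal O$ be a full allocation of optimal Nash social welfare. If $\NSW(\mathcal O)=0$, Theorem~\ref{thm:MMS} suffices. Otherwise $b_i=\max_{e\in O_i}v_i(e)$ is positive for every $i$.

Set $t_i=\max\{\RMMS_i,\frac1{12}\MMS_i\}$. From the initial state of $\mathcal O$, perform single item steps for as long as possible. Define $H$, $L_i$, $r_i$ and $u_i$ as in the previous proof. Again $r_i\ge|H|$, and now there are $r_i$ disjoint sets of $u_i$-value at least~12. Let $N_i$ be the power of two in $(\frac12r_i,r_i]$.

Put each item into a set $Q$ independently with probability $\frac12$. Use random strings as before to define nested partitions $\mathcal B^N$ of $\items\setminus Q$. By case~2 of Lemma~\ref{lem:tail}, the probability that~\eqref{eq:good} fails for some $i\in H$ is less than $\frac13$.

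For every agent, let
\[
\kappa_i=\frac{v_i(O_i)}{b_i},\qquad V_i=\frac{v_i(O_i\cap Q)}{b_i},\qquad Y_i=\frac{\kappa_i}{1+V_i}.
\]
Lemma~\ref{lem:moment}, applied to $S\mapsto v_i(S\cap O_i)/b_i$ with $r=1$ and $p=\frac12$, gives
\[
\E[Y_i]=\kappa_i\int_0^1\E\bigl[z^{V_i}\bigr]\,dz\le\kappa_i\int_0^1\Bigl(\frac{1+z}2\Bigr)^{\kappa_i}dz<2 .
\]
By Markov's inequality, $\sum_iY_i>3n$ has probability less than $\frac23$. So we can fix an outcome in which $\sum_iY_i\le3n$ and~\eqref{eq:good} holds for all $i\in H$.

Extend each $\mathcal B^N$ to a partition of $\items$ by adding the parts $O_1\cap Q,\ldots,O_n\cap Q$. Apply Lemma~\ref{lem:partition} to these partitions, from fine to coarse. The count in the previous proof, summed only over the parts of $\mathcal B^{N_i}$, shows that every agent of $H$ becomes wealthy. Lemma~\ref{lem:finish} now yields a partial EFX allocation $\mathcal A$ that meets all targets.

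Let $k_i$ be the number of members of the last family $\ZZ$ that lie in $O_i\cap Q$. By~\eqref{eq:best} we have $b_i\le v_i(A_i)$. As in~\eqref{eq:three}, we have $v_i(O_i\cap Q)\le(2k_i+1)v_i(A_i)$. Hence
\[
v_i(O_i)=Y_i\bigl(b_i+v_i(O_i\cap Q)\bigr)\le Y_i(2k_i+2)\,v_i(A_i).
\]
The geometric means of $Y_i$ and of $2k_i+2$ are at most 3 and~4, respectively. So $\NSW(\mathcal O)\le12\,\NSW(\mathcal A)$.
\end{proof}

\subsection{RMMS and the thinned median: proof of Proposition~\ref{pro:median}}

\begin{proof}
Let $\mu_i$ be the thinned median of $a_i$. Place each item independently and uniformly into one of $3n$ parts, and let $C_i$ count the parts worth at least $\mu_i$ to $a_i$. Define $f(S)=0.4$ if $v_i(S)\ge\mu_i$, and $f(S)=1$ otherwise. For each part the expectation of $f$ is at most $0.7$, so Lemma~\ref{lem:NA} gives $\E[0.4^{C_i}]\le0.7^{3n}$. Therefore
\[
\Pr[C_i\le n-1]\le0.4\,(0.343/0.4)^n\le0.4\exp(-0.15n)\le\frac{0.4\exp(-1)}{0.15\,n}<\frac1n .
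\]
Fix a partition with $C_i\ge n$ for all $i$.

Set $t_i=\max\{\RMMS_i,\mu_i\}$, and apply Lemma~\ref{lem:partition} from the empty state. Suppose that an agent with $t_i=\mu_i$ is then poor. She desires at least $n$ parts and $|\ZZ|\le n-1$, so one of these parts contains no member of $\ZZ$. That part is a desired remainder, a contradiction. So every poor agent has $t_i=\RMMS_i$, and Lemma~\ref{lem:finish} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discuss}

All our positive results follow one plan. A first phase works inside a chosen partition and secures lower bounds on the final values. It maintains (S3), so a second phase can still provide the RMMS, and that phase lowers no agent's value.

\subsection{The constants}

Our bounds are tight only for Nash social welfare in the limit of small items. For general subadditive valuations, the best factor compatible with RMMS and partial EFX lies between $\frac13$ and $72^{-1/6}$. The analysis loses when a member of $\ZZ$ inside $O_i$ is desired both by $a_i$ and by another agent who is poor. Condition (S3) may then prevent us from giving it to $a_i$, and it is counted twice in~\eqref{eq:three}.

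Theorem~\ref{thm:MMS} uses submodularity through Lemma~\ref{lem:moment}. That lemma fails for subadditive valuations, for which a random part may be worth only about a $\frac1n$ fraction of the MMS.

\subsection{Computation and open questions}

Our procedure terminates, but we have no polynomial bound on the number of improvements. It also uses the RMMS values, which are NP-hard to compute even for additive valuations~\cite{Fei25}. We end with three questions.

\begin{enumerate}
\item For additive valuations, is there always a partial allocation that is RMMS and EFX and has half of the optimal Nash social welfare? The examples of Proposition~\ref{pro:limits} are not additive.
\item What is the best factor in Theorem~\ref{thm:NSW} for general subadditive valuations?
\item Can the ratio in Theorem~\ref{thm:MMS} be raised to $\frac{10}{27}$, the ratio of~\cite{BF23} for MMS alone?
\end{enumerate}

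\end{document}
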